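# Optimal Rates with Resets, and Hardness without Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Mhammedi, Foster and Rakhlin (2024) showed that an agent that can reset to previously seen states needs only $Q^\star$-realizability and coverability to learn. Their algorithm finds an $\varepsilon$-optimal policy in $\widetilde O(H^5C_{\rm cov}^2\log|\mathcal Q|/\varepsilon^4)$ episodes. They asked whether this rate can be improved, and conjectured that no polynomial rate is possible without resets. We answer both questions.

1. Under the same assumptions, $\widetilde O(H^3C_{\rm cov}\log|\mathcal Q|/\varepsilon^2)$ episodes suffice. This is minimax optimal in all four parameters, up to logarithmic factors.
2. Without resets, $\exp(\Omega(H^{1/7}))$ episodes can be necessary at constant accuracy, even when $C_{\rm cov}$, $\log|\mathcal Q|$ and the number of actions are polynomial in $H$. This proves the conjecture.

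The algorithm chooses the number of resets at each state by a sequential rule based on the cycle lemma. The lower bound hides one small MDP among many decoys that imitate it while remembering only the agent's last action.

## 1 Introduction

A candidate value function can be checked at a state by sampling many transitions from that state and averaging the temporal-difference errors. In a large state space, an ordinary online learner may never see a state twice, so this check is unavailable. A *local simulator* makes it available by letting the learner reset to states it has already observed.

Mhammedi et al. (2024) used this check in their algorithm SimGolf. It learns under *coverability* (Xie et al., 2023), given only a finite class $\mathcal Q$ containing $Q^\star$. Online algorithms for coverability require more, such as Bellman completeness (Xie et al., 2023) or realizable density ratios (Amortila et al., 2024). However, SimGolf performs a large, fixed number of resets at every state it visits, which makes its sample complexity quadratic in $C_{\rm cov}/\varepsilon^2$. To our knowledge, this has remained the best bound under these assumptions, and no lower bound has excluded an efficient algorithm that never resets.

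> *How many episodes does learning under realizability and coverability take, with and without resets?*

### 1.1 Contributions

**The optimal rate with resets.** Our algorithm, SeqGolf, improves the main theorem of Mhammedi et al. by a factor of $H^2C_{\rm cov}/\varepsilon^2$, up to logarithms (Theorem 3.1). We prove a matching lower bound (Theorem 3.2) and deduce a better guarantee for Exogenous Block MDPs (Corollary 3.3).

**Resets are necessary.** We construct realizable problems with polynomial coverability on which every online algorithm needs $|\mathcal Q|/\mathrm{polylog}|\mathcal Q|$ episodes (Theorem 4.1). On these problems, evaluating each candidate's greedy policy separately is nearly optimal. The bound covers randomized and improper learners, and coverability is measured over all policies.

**Paper organization.** Section 2 fixes the setting. Section 3 treats learning with resets, and Section 4 treats learning without them. Section 5 lists open problems. Further related work and all proofs are in the appendix.

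## 2 Setup: Reinforcement Learning with and without Resets

An episodic MDP has a countable state space $\mathcal X$, actions $[A]$, horizon $H$, layer-dependent transitions, and rewards $r_h\in[0,1]$. We write $J(\pi)$ for the expected total reward of a policy, and $\pi^\star$ and $Q^\star$ for an optimal policy and its state-action value function. For a mixture of policies, $J$ denotes the average value.

### 2.1 Interaction Protocols

In *online RL*, each episode starts from the initial distribution. In *RL with local simulator access* (RLLS), an episode may instead start at any previously observed state, at the layer where it was observed. As in Mhammedi et al. (2024), sample complexity is the number of episodes. **Every reset counts as one episode.**

The learner is given a finite class $\mathcal Q$ of functions $f=(f_h)_{h\le H}$ with $f_h:\mathcal X\times[A]\to[0,H]$. For $z=(h,x,a)$, let $d^\pi(z)=\mathbb P^\pi[x_h=x,a_h=a]$.

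**Assumption 2.1 (Realizability).** $Q^\star\in\mathcal Q$.

**Assumption 2.2 (Coverability).** For each $h$ there is a distribution $\mu_h$ with $d^\pi(h,x,a)\le C_{\rm cov}\,\mu_h(x,a)$ for all $\pi,x,a$. Equivalently, $\sum_{x,a}\sup_\pi d^\pi(h,x,a)\le C_{\rm cov}$.

### 2.2 Additional Notation

We write $u^+=\max\{u,0\}$ and $\langle\rho,g\rangle=\sum_z\rho(z)g(z)$. The notation $\widetilde O$ hides factors polylogarithmic in its argument.

For $f\in\mathcal Q$, let $\pi_f$ be its greedy policy, $V^f_h(x)=\max_af_h(x,a)$, and $V^f_{H+1}=0$. A transition $(r,x')$ from $z=(h,x,a)$ has *normalized error*
$$Z^f=\frac{f_h(x,a)-r-V^f_{h+1}(x')}{2H}\in[-1,1].$$
We set
$$e_f(z)=\mathbb E Z^f,\qquad m_f(z)=\mathbb E (Z^f)^2,\qquad w_f(z)=m_f(z)+e_f^+(z).$$
We call $f$ a *subsolution* if $e_f\le0$ everywhere. In particular, $Q^\star$ is a subsolution.

## 3 Minimax-Optimal Learning with Local Simulators

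### 3.1 Algorithm

SeqGolf keeps the global optimism of GOLF (Jin et al., 2021) and SimGolf. It differs in how it spends resets and how it discards functions. Below, $c_0$ is a sufficiently large absolute constant.

**Algorithm 1 (SeqGolf).** *Input:* $\mathcal Q$, $C_{\rm cov}$, and $\varepsilon,\delta\in(0,1)$.

1. Put $\beta=\log(7|\mathcal Q|/\delta)$. Let $N\ge3$ be the least integer with $N\ge c_0H^3C_{\rm cov}\beta\varepsilon^{-2}\log^4N$. Put $L=\lceil3\log N\rceil$ and $n_0=\lfloor N/\beta\rfloor$.
2. Draw $N$ initial states, and let $\hat v(f)$ be the average of $V_1^f$ over them.
3. In round $t=1,\dots,N$, let $f_t$ maximize $\hat v$ among the functions with at most $2+\beta$ *strikes* (choose arbitrarily if there are none). Run $\pi_{f_t}$ for one episode. Then do the following at each visited $z_{t,h}=(h,x_h,a_h)$.
   - **Probe.** Let $Z_1$ be the error of $f_t$ on the episode's own transition. Let $Z_2,Z_3,\dots$ be its errors on further transitions from $z_{t,h}$, each obtained by a reset only when needed. Define
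   $$S_k=\sum_{i\le k}Z_i,\qquad I_k=\min_{1\le i\le k}S_i,\qquad G_k=Z_1^2+I_k^+\min\{S_k^+,1\}.$$
   Draw $U$ uniformly from $(0,1]$. Check $2kU\le G_k$ for $k=1,\dots,n_0$, stopping at the first failure. Let $K$ be the number of successful checks.
   - **Test.** Draw $K$ fresh transitions from $z_{t,h}$. Give a strike to each $f\in\mathcal Q$ whose errors on them satisfy $\sum_{k\le K}\big(\lambda Z^f_k-\lambda^2(Z^f_k)^2\big)\ge L$ for some $\lambda\in\{\frac12,\frac14,\dots\}$.
4. Return the uniform mixture $\hat\pi$ of $\pi_{f_1},\dots,\pi_{f_N}$.

### 3.2 Main Result

**Theorem 3.1 (Guarantee for SeqGolf).** *Suppose Assumption 2.2 holds and $f^\circ\in\mathcal Q$ is a subsolution. With probability at least $1-\delta$, SeqGolf returns $\hat\pi$ with $J(\hat\pi)\ge\mathbb E V_1^{f^\circ}(x_1)-\varepsilon$, using*
$$O(N\log N)=\widetilde O\!\left(\frac{H^3C_{\rm cov}\log(|\mathcal Q|/\delta)}{\varepsilon^2}\right)$$
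*episodes. In particular, under Assumption 2.1, $J(\pi^\star)-J(\hat\pi)\le\varepsilon$.*

Only logarithmic factors can be removed from this bound.

**Theorem 3.2 (Lower bound with resets).** *There is an absolute constant $c>0$ with the following property. For all integers $H\ge32$, $A\ge2$, $d\ge1$ and all $\varepsilon\in(0,1)$, there are a class with $\log|\mathcal Q|\le d\log(HA)$ and a family of MDPs satisfying Assumptions 2.1 and 2.2 with $C_{\rm cov}\le3A$. On some member of the family, any given RLLS algorithm using at most $cH^3Ad/\varepsilon^2$ episodes returns an $\varepsilon$-optimal policy with probability at most $1/3$.*

**Proof sketch for Theorem 3.1.** Certifying a residual $e>0$ takes about $Lw/e^2$ samples. The probe has $\mathbb P[K\ge n]\asymp w/n$ in the relevant range, although it knows neither $e$ nor $w$. It therefore exposes the residual with probability about $e^2/L$, at expected cost $O(w\log N)$.

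On average, the weights $w$ sum to $O(1)$ along an entire trajectory. A round thus needs only $O(\log N)$ resets across all $H$ layers. We then apply the coverability argument of Xie et al. (2023) to all layers at once.

### 3.3 Implications for Exogenous Block MDPs

In an Exogenous Block MDP (ExBMDP; Efroni et al., 2022), the observation is a function of an endogenous state $s_h\in[S]$ and an exogenous state. The endogenous state follows a controlled Markov chain and, with the action, determines the reward distribution. The exogenous state follows an independent, uncontrolled Markov chain. A decoder $\phi^\star$ recovers $s_h$ from the observation.

**Corollary 3.3.** *Given a finite class $\Phi\ni\phi^\star$, an $\varepsilon$-optimal policy for an ExBMDP can be learned in RLLS, with probability at least $1-\delta$, using*
$$\widetilde O\big(H^3SA\,(HSA+\log(|\Phi|/\delta))/\varepsilon^2\big)$$
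*episodes.*

The corresponding bound of Mhammedi et al. is $\widetilde O(H^5S^3A^3\log|\Phi|/\varepsilon^4)$.

## 4 Hardness without Local Simulators

Our hard instance displays many label sequences, all driven by the same actions. One comes from a small MDP that pays reward, and the others come from decoys. Independent copies of the small MDP would be convincing decoys, but their joint state could have exponential coverability. We therefore need decoys whose labels depend only on exogenous randomness and the previous action.

### 4.1 Construction

Fix an integer $\ell\ge4$ and set
$$R=1000\ell^4,\quad A=40\ell^2R,\quad n=20\ell^3R,\quad H=n+2,\quad \gamma=1-\frac4A,\quad\alpha=\frac{4\ell}{A}=\frac1{10\ell R}.$$
Time $t=0,\dots,n+1$ corresponds to layer $t+1$. The multiples of $\ell$, called *boundaries*, divide $[0,n]$ into $A/2$ *blocks*. Other times in $[0,n]$ are *interior*. With $\mathrm{clip}$ denoting projection onto $[-R/4,R/4]$, put
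$$\bar\eta(u)=\alpha\big(R+\mathrm{clip}(u)\big)+R(1-\gamma^\ell).$$
Since $1-\gamma^\ell\le\alpha$, we have $0\le\bar\eta\le1/(4\ell)$.

**A controlled chain.** Its state consists of a *label* $y=(\sigma,v,c)$ and a *memory* $(b,W,\eta)$. The label has a sign $\sigma\in\{0,\pm1\}$, a height $v\in\mathbb Z$, and a pointer $c\in\{0\}\cup[A]$. Initially $\sigma=1$, $v=b=W=0$, $\eta=\bar\eta(0)$, and $c$ is uniform on $[A]$. Action $a$ at time $t<n$ produces the next state in four steps.

1. *Sign and pointer.* Draw $\sigma'$ as follows, giving any remaining probability to $0$.
   - If $\sigma=0$, each of $\pm1$ has probability $2/A$.
   - If $\sigma\ne0$ and $a=c$, then $\sigma'=\sigma$.
   - If $\sigma\ne0$ and $a\ne c$, then $\sigma$ has probability $1/(A-1)$ and $-\sigma$ has probability $2/(A-1)$.

   Draw $c'$ uniformly from $[A]$ if $\sigma'\neq0$, and otherwise set $c'=0$.
2. *Flag.* Let $b^*=\sigma$ if $t$ is a boundary, and $b^*=b$ otherwise. Set $b'=0$ if $\sigma'\ne\sigma$ or $t+1$ is a boundary. In all other cases, set $b'=b^*$ if $a=c$, and $b'=-b^*$ if $a\ne c$.
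3. *Height.* Set $v'=v+\Delta$, where $\Delta\in\{\pm1\}$ has conditional mean $\eta(b'-b)/(1+\eta W)$.
4. *Bookkeeping.* If $t+1$ is a boundary, set $W'=0$ and $\eta'=\bar\eta(\sigma'v')$. Otherwise set $W'=W+(b'-b)\Delta$ and $\eta'=\eta$.

Step 3 is well defined because $|W|\le2\ell$. We have $b=0$ whenever $\sigma=0$ or $t$ is a boundary. The memory is a function of the labels and actions so far.

**The small MDP.** An *alarm* occurs at time $t<n$ if $|v|\ge R/4$, or if $b\ne0$ and $t+1$ is a boundary. For $t\le n$, define
$$\kappa_t=\frac{(1+\alpha)^{-\lceil t/\ell\rceil}}{3R},\qquad M_t=R\kappa_t\gamma^{\ell\lceil t/\ell\rceil-t},\qquad B_t=\frac4A\sum_{i=t+1}^nM_i.$$
For labels with $|v|\le R/4$, let
$$V_t(y)=B_t+|\sigma|M_t+\kappa_t\sigma v,\qquad \tilde v=\sigma v+\bar\eta(\sigma v)\,\mathbb 1\{t\text{ is a boundary}\},$$
$$q_t(y,a)=\begin{cases}V_t(y)&\text{if }t=n,\ \sigma=0,\text{ or }a=c,\\[2pt] B_{t+1}+\dfrac{3M_{t+1}-\kappa_{t+1}\tilde v}{A-1}&\text{otherwise.}\end{cases}$$
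Add absorbing states $\mathsf{win}$ and $\mathsf{lose}$, which serve as their own labels. For all $t\le n+1$, put $q_t(\mathsf{win},a)=1$, and put $q_t=0$ wherever it is still undefined.

The MDP $\mathcal G$ follows the chain until the first alarm or time $n$. From that state, action $a$ leads to $\mathsf{win}$ with probability $q_t(y,a)$, and to $\mathsf{lose}$ otherwise. The only nonzero reward is $1$, paid in $\mathsf{win}$ at time $n+1$.

**Decoys.** A *token* is a pair $(\sigma,s)\in\{\pm1\}^2$, consisting of a sign and a *role*. A *seed* $\omega$ has three parts:

- independent uniform injections $\psi_1,\dots,\psi_{n+1}$ from the four tokens into $[A]$;
- an independent simple random walk $X_0=0,X_1,\dots,X_n$;
- at most one *mark* per block, drawn independently given the first two parts. In the block starting at $t_0$, the mark equals $(t,\sigma)$ with probability $2\bar\eta(\sigma X_{t_0})$, for each interior time $t$ of the block and each $\sigma=\pm1$. These probabilities sum to at most one.

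At time $0$ the decoy holds token $(1,1)$. At time $1\le t\le n$ it holds the token $\psi_t^{-1}(a_{t-1})$, if there is one. Without a token, its label is $(0,X_t,0)$. With token $(\sigma,s)$, its label is $(\sigma,v,c)$, where
$$c=\begin{cases}\psi_{t+1}(\sigma,1)&t\text{ a boundary},\\ \psi_{t+1}(\sigma,s)&\text{otherwise},\end{cases}\qquad v=\begin{cases}X_{t-1}+\sigma s&(t,\sigma)\text{ is a mark and }X_{t-1}=X_{t+1},\\ X_t&\text{otherwise.}\end{cases}$$
At time $n+1$ its label is $\mathsf{lose}$.

**The hard family.** An instance $\mathcal M_{\theta,k}$ has an index $\theta\in[2^\ell]$ and a key $k$. Its latent state $\zeta$ consists of $2^\ell$ independent seeds drawn at the start of the episode, the previous action (initially $1$), and the state of $\mathcal G$. The latent states lie in a finite set that does not depend on $\theta$. We identify this set with $\mathbb Z_m$.

The key is a function $k:[D_0]\to\mathbb Z_m$, where $D_0=100\cdot4^\ell H^2$. At each time, a fresh uniform $j\in[D_0]$ is drawn, and the observed state is
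$$x=\big(y^1,\dots,y^{2^\ell},\ j,\ \zeta+k(j)\big).$$
Here $y^\theta$ is the label of $\mathcal G$, and for $i\ne\theta$, $y^i$ is the label of the decoy with the $i$th seed. The rewards are those of $\mathcal G$. For fixed $k$ the observation determines $\zeta$, so this is an MDP.

The function class is $\mathcal Q=\{f^\theta\}_{\theta\in[2^\ell]}$, where $f^\theta_{t+1}(x,a)=q_t(y^\theta,a)$. All instances share the state space of all such tuples $x$. At a tuple that is unreachable at its layer, we pay $f^\theta_{t+1}(x,a)$ and move to a fixed tuple whose labels are all $\mathsf{lose}$.

### 4.2 Main Result

**Theorem 4.1 (Lower bound without resets).** *For every $\ell\ge4$, the family above has $H=\Theta(\ell^7)$, $A\le H$ and $|\mathcal Q|=2^\ell$. Every member satisfies Assumptions 2.1 and 2.2 with $C_{\rm cov}=O(H^4)$. On some member, any given online algorithm that uses at most*
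$$\frac{|\mathcal Q|}{100H\log H}-1$$
*episodes returns a $\frac14$-optimal policy with probability at most $\frac14$.*

Thus this family requires $\exp(\Omega(H^{1/7}))$ episodes online, while Theorem 3.1 learns it with $\mathrm{poly}(H)$ episodes using resets. This is the separation conjectured by Mhammedi et al. (2024, Section 3.2).

**Proof sketch.** Following a decoy's pointer from a boundary guarantees role $+1$, which biases the corners of the displayed walk. These biases telescope into a gain on the first step and a loss when the learner leaves the token or the block ends. The gain offsets a contraction of the values by a factor $1+\alpha$ per block, so the final values can be exponentially small.

A loss inside a block has no effect on expected values, because the contributions of the two signs cancel. The Bellman equation can fail only when the sign stays fixed up to the end of a block, or when the height leaves its range. An adaptive learner can bring about these events for only a few labels per episode.

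## 5 Conclusion and Open Problems

Under realizability and coverability, the minimax number of episodes is $\widetilde\Theta(H^3C_{\rm cov}\log|\mathcal Q|/\varepsilon^2)$ with resets, and superpolynomial without them. Several questions remain.

- Like SimGolf, SeqGolf enumerates $\mathcal Q$. Can an oracle-efficient algorithm work under the same assumptions?
- If single transitions are counted instead of episodes, our upper and lower bounds with resets differ by a factor of $H$.
- Does Theorem 4.1 hold with constant coverability, or with the bound $2^{\Omega(H)}$?
- Our hard instances are ExBMDPs with polynomially many endogenous states, but their decoders depend on the key. Online learning of ExBMDPs with a small decoder class is not settled here.

## References

- P. Amortila, D. Foster, N. Jiang, A. Sekhari, T. Xie. Harnessing density ratios for online reinforcement learning. ICLR, 2024.
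- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- A. Dvoretzky, T. Motzkin. A problem of arrangements. Duke Math. J., 1947.
- Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, J. Langford. Provably filtering exogenous distractors using multistep inverse dynamics. ICLR, 2022.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
- O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
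- C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. COLT, 2025.
- Gaoyuan Li, Y. Liang, H. Shan, X. Wang, Z. Chen, J. Xin. When is online policy learning sample-efficient? arXiv:2612.24588, 2026.
- Gene Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
- Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. NeurIPS, 2024. arXiv:2404.15417.
- A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.
- F. Spitzer. A combinatorial lemma and its application to probability theory. Trans. AMS, 1956.
- Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. NeurIPS, 2021.
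- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

## A Additional Related Work

**Value-based lower bounds.** Wang et al. (2021) separate online RL from simulator access for linear $Q^\star$ with a gap, without a coverability condition. Foster et al. (2022) show that realizability and concentrability do not suffice offline. Jia et al. (2024) prove hardness of offline policy evaluation from trajectory data. In the last two works, the learner does not choose how the data are collected.

**Policy-based lower bounds.** Jia et al. (2023), Krishnamurthy et al. (2025), Gene Li (2026) and Gaoyuan Li et al. (2026) prove lower bounds under coverage conditions when the learner is given a policy class. These results do not give the learner a small class containing $Q^\star$.

**Techniques we borrow.** Hiding a latent state behind a large random encoding is standard; see Sekhari et al. (2021) and several of the works above. Trading sample size against sampling probability is in the spirit of Levin's work investment strategy (see Goldreich, 2017). Lemma B.2 is a form of the cycle lemma (Dvoretzky and Motzkin, 1947; Spitzer, 1956). Lemma B.3 is the potential argument of Xie et al. (2023). Theorem 3.2 combines the waiting-state construction of Domingues et al. (2021) with the bandit argument of Auer et al. (2002).

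## B Helper Lemmas

**Lemma B.1 (Concentration).** *Let $X_i\in[0,b]$ be adapted, with conditional means $\mu_i$. Each of the following holds with probability at least $1-e^{-\beta}$, simultaneously for all $k$:*
$$\text{(a)}\ \ \sum_{i\le k}X_i\le2\sum_{i\le k}\mu_i+b\beta,\qquad\text{(b)}\ \ \sum_{i\le k}\mu_i\le2\sum_{i\le k}X_i+2b\beta.$$

**Proof.** On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Hence $\exp\sum_i(X_i-2\mu_i)/b$ and $\exp\sum_i(\mu_i/2-X_i)/b$ are supermartingales. Apply Ville's inequality. ∎

**Lemma B.2 (Cycle lemma).** *Let $S_k$ be the partial sums of bounded i.i.d. variables, and let $I_n=\min_{1\le k\le n}S_k$. For bounded measurable $g$, we have $\mathbb E[I_n^+g(S_n)]=\frac1n\mathbb E[S_n^+g(S_n)]$.*

**Proof.** By exchangeability, it suffices to show that the values of $I_n^+$ over the $n$ cyclic shifts sum to $S_n^+$. If $S_n\le0$, they all vanish. Otherwise, extend the first $n$ increments periodically and put $F_j=\min_{i\ge j}S_i$, with $S_0=0$. The shift by $j$ has value $(F_{j+1}-S_j)^+=F_{j+1}-F_j$. These values sum to $F_n-F_0=S_n$. ∎

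**Lemma B.3 (Potential lemma).** *On a countable set, let $0\le\rho_t\le\mu$ and $0\le g_t\le1$ for $t\le N$, where $\sum\mu\le C'$. If $\sum_{s<t}\langle\rho_s,g_t^2\rangle\le\Gamma$ for all $t$, then*
$$\sum_t\langle\rho_t,g_t\rangle\le2C'+\sqrt{2NC'\Gamma\log N}.$$

**Proof.** Discard the points where $\mu=0$, and let $P_t=\sum_{s<t}\rho_s$. At each point, the terms with $P_t<\mu$ sum to at most $2\mu$. For the other terms, $\rho_t/P_t\le1$, so $\rho_t^2/P_t\le2\mu\log(P_{t+1}/P_t)$. At each point, these bounds sum to at most $2\mu\log N$. Now apply Cauchy–Schwarz to $\rho_tg_t=(\rho_t/\sqrt{P_t})(\sqrt{P_t}\,g_t)$. ∎

# Part I: Proofs for Learning with Resets (Section 3)

## C Preliminary Lemmas for the Proof of Theorem 3.1

**Lemma C.1 (Probe).** *Let $e,m,w$ denote $e_f(z),m_f(z),w_f(z)$ for the function and point being probed. Then $\mathbb P[K\ge n]\le5w/(2n)$ for all $n\ge1$. If $e>0$ and $2/e\le n\le n_0$, then $\mathbb P[K\ge n]\ge w/(4n)$.*

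**Proof.** Distinguishing whether $S_n\le2ne^+$ gives
$$S_n^+\min\{S_n^+,1\}\le2ne^++4(S_n-ne)^2.$$
By Lemma B.2, $\mathbb EG_n\le m+2e^++4m\le5w$. The upper bound follows because $K\ge n$ requires $2nU\le G_n$.

For the lower bound, let $I'=\min_{1\le k\le n}(S_k-ke/2)\le1$. Lemma B.2 gives $\mathbb E(I')^+\ge e/2$. If $I'>0$, then $I_k\ge I'$ and $S_k\ge ke/2\ge k/n$ for all $k\le n$. So in every case,
$$G_k\ge\frac kn\big(Z_1^2+(I')^+\big)\qquad\text{for all }k\le n.$$
Thus $K\ge n$ whenever $2nU\le Z_1^2+(I')^+$. This event has probability at least $(m+e/2)/(2n)\ge w/(4n)$. ∎

**Lemma C.2 (Test).** *Condition on $K$, and write $e=e_f(z)$ and $w=w_f(z)$. If $e\le0$, then $f$ is struck with probability at most $1/(NH)$. If $e>0$ and $K\ge128Lw/e^2$, then $f$ is struck with probability at least $1/2$.*

**Proof.** For $|u|\le1/2$ we have $\exp(u-u^2)\le1+u$. If $e\le0$, Markov's inequality therefore shows that each $\lambda$ causes a strike with probability at most $\exp(-L)\le N^{-3}$. Only values $\lambda\ge1/n_0$ can cause a strike, and there are at most $N$ of them. Since $H\le N$, the first claim follows.

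For the second claim, take the power of two $\lambda\in(e/(32w),e/(16w)]$. It is admissible because $e\le w$. Chebyshev's inequality gives $\sum_kZ_k^f\ge Ke/2$ except with probability $1/32$. Markov's inequality gives $\sum_k(Z_k^f)^2\le4Kw$ except with probability $1/4$. When both hold, the test statistic is at least $\lambda Ke/4\ge L$. ∎

Along a trajectory of $\pi_f$, call step $h$ *live* if $\sum_{i<h}e_f^+(z_i)\le1$. The live steps form an initial segment $1,\dots,\tau$, and
$$\sum_{h\le\tau}e_f^+(z_h)\le2.\tag{1}$$
Let $\nu_f(z)$ be the probability of visiting $z$ at a live step, and put $\mathcal E_f=\langle\nu_f,e_f^+\rangle\le2$.

**Lemma C.3 (Value and cost).** *For every $f\in\mathcal Q$,*
$$\mathbb EV_1^f(x_1)-J(\pi_f)\le4H\mathcal E_f,\qquad\langle\nu_f,w_f\rangle\le7,\qquad\langle d^{\pi_f},w_f\rangle\le7+2H\mathcal E_f.$$

**Proof.** Put $Y_h=\big(\sum_{i<h}r_i+V_h^f(x_h)\big)/(2H)\in[0,1]$. The error at step $h$ is $Z_h=Y_h-Y_{h+1}$. Whether step $h$ is live is determined before that step, and Markov's inequality gives $\mathbb P[\tau<H]\le\mathcal E_f$. Hence
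$$\mathbb E[Y_1-Y_{H+1}]\le\langle\nu_f,e_f\rangle+\mathbb P[\tau<H]\le2\mathcal E_f,$$
which is the first claim.

Summing $Z_h^2=Y_{h+1}^2-Y_h^2+2Y_hZ_h$ over the live steps gives $\langle\nu_f,m_f\rangle\le1+2\mathcal E_f$. So $\langle\nu_f,w_f\rangle\le1+3\mathcal E_f\le7$. Since $w_f\le2$, the remaining steps contribute at most $2H\,\mathbb P[\tau<H]$. ∎

## D Proof of Theorem 3.1 and Corollary 3.3

**Proof of Theorem 3.1.** Probes and tests do not affect the rest of the episode. We may therefore reveal each one immediately after the corresponding transition. Lemmas C.1 and C.2 then hold conditionally on the history through $z_{t,h}$. The concentration events used below have total failure probability at most $(4|\mathcal Q|+3)e^{-\beta}\le\delta$, and we work on their intersection.

**Optimism.** By Hoeffding's inequality, $|\hat v(f)-\mathbb EV_1^f(x_1)|\le\varepsilon/4$ for all $f$. By Lemmas C.2 and B.1(a), $f^\circ$ receives at most $2+\beta$ strikes. Hence $\mathbb EV_1^{f_t}\ge\mathbb EV_1^{f^\circ}-\varepsilon/2$ for all $t$. By Lemma C.3, the value guarantee follows once we show
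$$\sum_t\mathcal E_{f_t}\le16\xi N,\qquad\text{where }\xi=\frac{\varepsilon}{128H}.\tag{2}$$

**Types.** Call $(f,z)$ *relevant* if $e_f(z)\ge\xi(w_f(z)+1/H)$. By Lemma C.3, the irrelevant points contribute at most $8\xi$ to each $\mathcal E_f$.

The *type* of a relevant pair is $(\bar e,\bar w)$, obtained by rounding $e_f(z)$ and $w_f(z)$ down to powers of two. Both lie in $[\xi/(2H),2]$, so there are $D=O(\log^2N)$ types. Put $\phi_t(f,z)=\bar e^2$ if $(f,z)$ and $(f_t,z)$ are relevant with the same type $(\bar e,\bar w)$, and put $\phi_t(f,z)=0$ otherwise. We claim that
$$\mathbb P[f\text{ is struck at }z_{t,h}\mid\text{history through }z_{t,h}]\ge\frac{\phi_t(f,z_{t,h})}{2048L}.\tag{3}$$
Suppose the types agree, and let $n=256L\bar w/\bar e^2$, which is an integer. Relevance gives $e_f^2\ge4\xi^2w_f/H$, so $n\le256LH/\xi^2\le n_0$. Also $n\ge2/e_{f_t}$ and $n\ge128Lw_f/e_f^2$. By Lemmas C.1 and C.2, the strike probability is at least $\bar w/(8n)$. This proves (3).

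**Surviving functions.** Apply Lemma B.1(b) to the strike indicators of each $f$. By (3), every $f$ with at most $2+\beta$ strikes before round $t$ satisfies
$$\sum_{s<t}\sum_h\phi_s(f,z_{s,h})\le2^{14}L\beta.$$
Since $\phi_s(f,\cdot)\le e^+_{f_s}$, inequality (1) shows that the sum of $\phi_s(f,z_{s,h})$ over the live steps of round $s$ lies in $[0,2]$. Its conditional mean at the start of that round is $\langle\nu_{f_s},\phi_s(f,\cdot)\rangle$. Applying Lemma B.1(b) again for each $f$, and then taking $f=f_t$, gives
$$\sum_{s<t}\langle\nu_{f_s},\phi_s(f_t,\cdot)\rangle\le\Gamma:=2^{16}L\beta\qquad\text{for all }t.\tag{4}$$

**Coverability.** We work on triples $(z,\bar e,\bar w)$. Let $\chi_t$ indicate that $(f_t,z)$ is relevant with type $(\bar e,\bar w)$, and set
$$\rho_t=\nu_{f_t}(z)\chi_t,\qquad g_t=\bar e\,\chi_t,\qquad\mu=\sup_\pi d^\pi(z).$$
Then $\sum\mu\le HC_{\rm cov}D$, and (4) is exactly the hypothesis of Lemma B.3. The relevant points therefore contribute at most
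$$2\sum_t\langle\rho_t,g_t\rangle=O\Big(HC_{\rm cov}\log^2N+\sqrt{NHC_{\rm cov}\beta\log^4N}\Big)=O\Big(\frac{N\varepsilon}{H\sqrt{c_0}}\Big)$$
to $\sum_t\mathcal E_{f_t}$. For large $c_0$ this is at most $8\xi N$, which proves (2).

**Sample complexity.** The algorithm uses at most $2N+2\sum_{t,h}K_{t,h}$ episodes. Lemma C.3, (2) and Lemma B.1(a) give
$$\sum_{t,h}w_{f_t}(z_{t,h})\le2\sum_t(7+2H\mathcal E_{f_t})+2H\beta=O(N).$$
By Lemma C.1, the conditional mean of $K_{t,h}$ is $O(w_{f_t}(z_{t,h})\log N)$. Since $K_{t,h}\le N/\beta$, a last application of Lemma B.1(a) gives $\sum_{t,h}K_{t,h}=O(N\log N)$. ∎

**Proof of Corollary 3.3.** Under any policy, the probability of a latent state-action pair is at most the probability of its exogenous component. So $C_{\rm cov}\le SA$, as observed by Xie et al. (2023).

Let $\mathcal Q$ consist of the functions $f_h(x,a)=g_h(\phi(x),a)$, where $\phi\in\Phi$ and $g_h$ takes values in $[0,H]\cap\frac{\varepsilon}{2H}\mathbb Z$. Then $\log|\mathcal Q|\le\log|\Phi|+HSA\log(1+2H^2/\varepsilon)$.

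Working backward in $h$, let $f^\circ_h$ be the Bellman backup of $f^\circ_{h+1}$, rounded down to this grid. Each backup depends only on $(\phi^\star(x),a)$. Thus $f^\circ\in\mathcal Q$ is a subsolution, and $f^\circ\ge Q^\star-\varepsilon/2$. Apply Theorem 3.1 with accuracy $\varepsilon/2$. ∎

## E Proof of Theorem 3.2

**Construction.** Put $H_0=\lfloor H/2\rfloor$ and $\Delta=8\varepsilon/H\le1/4$. The states are $[d]\times\{\mathsf{wait},\mathsf{win},\mathsf{lose}\}$. An episode starts at $(i,\mathsf{wait})$ with a uniform context $i$, which never changes.

At layers $h\le H_0$, a waiting agent may take an action $a<A$, which *pulls the arm* $(h,a)$. There are $p=H_0(A-1)\ge16$ arms. A pull leads to $\mathsf{win}$ with probability $\frac12+\Delta\mathbb 1\{(h,a)=\theta_i\}$, and to $\mathsf{lose}$ otherwise. All other actions leave the state unchanged. The only reward is $1$ per step in $\mathsf{win}$, at layers $h>H_0$.

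Let $\mathcal Q$ consist of the optimal value functions for the $p^d$ choices of $\theta$. Every occupancy is at most $1/d$, so $C_{\rm cov}\le3A$.

**Analysis.** Let $F_i$ be the probability that the output policy pulls $\theta_i$ in context $i$, and let $F=\frac1d\sum_iF_i$. The suboptimality is at least $4\varepsilon(1-F)$, so success requires $F\ge3/4$.

Draw $\theta$ uniformly, and suppose the algorithm uses at most $N$ episodes. Each episode contains at most one pull. Let $E_i$ be the event that context $i$ receives at most $8N/d$ pulls. At most $d/8$ of these events fail in any run.

To bound $\mathbb E[F_i\mathbb 1_{E_i}]$, abort the algorithm just before $E_i$ would fail, and compare with the model in which context $i$ has no special arm. In that model, $F_i\mathbb 1_{E_i}$ averages to at most $1/p$ over $\theta_i$. The KL divergence from that model to the true one is at most $4\Delta^2$ times the expected number of pulls of $\theta_i$ in context $i$. This number averages to at most $8N/(dp)$. Pinsker's and Jensen's inequalities give
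$$\mathbb EF\le\frac18+\frac1p+\sqrt{\frac{16\Delta^2N}{dp}}.$$
If $N\le dp/(4096\Delta^2)$, then $\mathbb EF\le1/4$, and so $\mathbb P[F\ge3/4]\le1/3$. Finally, $dp/\Delta^2=\Omega(H^3Ad/\varepsilon^2)$. ∎

# Part II: Proofs for Learning without Resets (Section 4)

## F Preliminary Lemmas for the Proof of Theorem 4.1

**Lemma F.1 (Labels determine values).** *The functions $q_t$ take values in $[0,1]$. At every reachable state of $\mathcal G$, the optimal state-action value is $q_t(y,a)$. Moreover, $V_0\ge1/3$ at the initial state, and $V_n\le2^{-\ell}$.*

**Proof.** Reachable labels other than $\mathsf{win}$ and $\mathsf{lose}$ have $|v|\le R/4$. We consider only labels in this range.

**The pointer maximizes $q$.** Let $\sigma\neq0$ and $t<n$. We first check that
$$V_t(y)=B_{t+1}+M_{t+1}+\kappa_{t+1}\tilde v.\tag{5}$$
The right side equals $B_t+\gamma M_{t+1}+\kappa_{t+1}\tilde v$. At an interior time, $\gamma M_{t+1}=M_t$ and $\kappa_{t+1}=\kappa_t$, so (5) holds. At a boundary, $\gamma M_{t+1}=R\kappa_{t+1}\gamma^\ell$, and the definition of $\bar\eta$ gives
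$$\gamma M_{t+1}+\kappa_{t+1}\tilde v=\kappa_{t+1}(1+\alpha)(R+\sigma v)=M_t+\kappa_t\sigma v.$$

Next, $|\tilde v|\le R/4+1\le R\gamma^\ell/2$, so $|\kappa_{t+1}\tilde v|\le M_{t+1}/2$. With (5), this shows $0\le q_t(y,a)\le V_t(y)$. Hence $\max_aq_t(y,a)=V_t(y)$, which is immediate when $\sigma=0$ or $t=n$.

**Ranges.** We have $0\le B_t\le\frac\alpha3\sum_{j\ge1}(1+\alpha)^{-j}=\frac13$, so $0\le V_t\le\frac13+\frac13+\frac1{12}<1$. Initially, $V_0\ge M_0=1/3$. Finally,
$$V_n\le(1+\alpha)^{-A/2}\le e^{-\alpha A/4}=e^{-\ell}.$$

**Bellman equation.** At the absorbing states, at an alarm, and at time $n$, the claim holds by definition. At any other state,
$$\mathbb EV_{t+1}(y')=B_{t+1}+M_{t+1}\mathbb E|\sigma'|+\kappa_{t+1}\Big(v\,\mathbb E\sigma'+\frac{\eta}{1+\eta W}\,\mathbb E[\sigma'(b'-b)]\Big).$$
The expectations are as follows.

| Case | $\mathbb E\lvert\sigma'\rvert$ | $\mathbb E\sigma'$ | $\mathbb E[\sigma'(b'-b)]$, $t$ interior | $\mathbb E[\sigma'(b'-b)]$, $t$ a boundary |
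|---|---|---|---|---|
| $\sigma=0$ | $4/A$ | $0$ | $0$ | $0$ |
| $\sigma\ne0,\ a=c$ | $1$ | $\sigma$ | $0$ | $1$ |
| $\sigma\ne0,\ a\ne c$ | $\frac3{A-1}$ | $-\frac\sigma{A-1}$ | $0$ | $-\frac1{A-1}$ |

Only the interior column needs explanation. If $t+1$ is a boundary, the absence of an alarm gives $b=b'=0$. Otherwise, $a=c$ gives $b'=b$, while $\sigma\ne0$ and $a\ne c$ give
$$\mathbb E[\sigma'(b'-b)]=\frac{1}{A-1}\,\sigma(-2b)+\frac{2}{A-1}\,(-\sigma)(-b)=0.$$
At a boundary, $W=0$ and $\eta=\bar\eta(\sigma v)$. Substituting the table and using (5) gives $\mathbb EV_{t+1}(y')=q_t(y,a)$ in every case. Backward induction completes the proof. ∎

**Lemma F.2 (Exact imitation).** *For every fixed action sequence $a_0,\dots,a_{n-1}$, the labels $y_0,\dots,y_n$ of a decoy have the same joint law as those of the controlled chain, run without stopping at alarms.*

**Proof.** Let $(\sigma_t,s_t)$ be the token held at time $t$, or $(0,0)$ if there is none. When $\sigma_t\ne0$, let $s_t^*=1$ at boundaries and $s_t^*=s_t$ otherwise.

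**Signs and pointers.** The injection $\psi_{t+1}$ is independent of the tokens held through time $t$ and of the pointers before time $t$. Given these variables, there are two cases.

- If $\sigma_t=0$, each token is held next with probability $1/A$.
- If $\sigma_t\neq0$, then $c_t$ is uniform. When $c_t=a_t$, the next token is $(\sigma_t,s_t^*)$. Given any other value of $c_t$, each of the other three tokens is held next with probability $1/(A-1)$.

In particular, the conditional law of $(c_t,\sigma_{t+1})$ does not depend on the roles. So the sequence $\Sigma=(\sigma_t,c_t)_{t\le n}$ has the law specified in step 1 of the chain.

**Roles.** The same description gives the law of the roles conditional on all of $\Sigma$. If $\sigma_{t+1}=\sigma_t\ne0$, then $s_{t+1}=\pm s_t^*$, with the plus sign exactly when $a_t=c_t$. If $\sigma_{t+1}\notin\{0,\sigma_t\}$, then $s_{t+1}$ is a fresh fair sign.

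Since $s_t^*=1$ at boundaries, the interior roles of different blocks are independent given $\Sigma$. Comparing with step 2 of the chain gives
$$\mathbb E[\sigma_ts_t\mid\Sigma]=b_t\qquad\text{at interior times }t.\tag{6}$$
Moreover, $b_t\neq0$ implies that the sign has been constant and nonzero since the start of the block.

**Heights.** Condition on the injections, and consider the block from $t_0$ to $t_1=t_0+\ell$. We always have $v_{t_0}=X_{t_0}$. Given the earlier blocks, the walk's increments in this block are uniform and independent of the block's mark.

Write $\Delta_t=v_t-v_{t-1}$. A mark $(t,\sigma)$ has an effect only if $\sigma=\sigma_t$. In that case, it replaces an unequal pair of increments at times $t,t+1$ by $(\sigma_ts_t,-\sigma_ts_t)$, and leaves an equal pair unchanged. The displayed increments then have density $1+\sigma_ts_t(\Delta_t-\Delta_{t+1})/2$ relative to the uniform law. Averaging over the mark gives the density
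$$1+\sum_{t_0<t<t_1}\bar\eta(\sigma_tv_{t_0})\,\sigma_ts_t\,(\Delta_t-\Delta_{t+1}).$$

The density of the entire height sequence is the product of these factors over the blocks. Now average over the roles given $\Sigma$. By (6) and independence across blocks, each factor becomes
$$1+\eta\sum_{t_0<t<t_1}b_t(\Delta_t-\Delta_{t+1})=1+\eta\sum_{t_0<t\le t_1}(b_t-b_{t-1})\Delta_t,\tag{7}$$
where $\eta=\bar\eta(\sigma_{t_0}v_{t_0})$ and we used $b_{t_0}=b_{t_1}=0$.

In the chain, $\Sigma$ evolves without reference to the heights. Conditional on $\Sigma$, step 3 contributes the density factor
$$\frac{1+\eta\big(W_t+(b_{t+1}-b_t)\Delta_{t+1}\big)}{1+\eta W_t}.$$
Over a block, these factors telescope to (7). The two laws therefore agree. ∎

Alarms are functions of labels and actions, so they are also defined for decoys.

**Lemma F.3 (Few alarms).** *Draw $2^\ell$ independent seeds. For $\mathbf a\in[A]^n$, let $Y(\mathbf a)$ be the number of decoys that have an alarm under $\mathbf a$. Then $\mathbb E\max_{\mathbf a}Y(\mathbf a)\le n\log A+2$.*

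**Proof.** Fix $\mathbf a$ and one decoy. A height alarm requires $|X_t|\ge R/4-2\ge R/5$ for some $t$. By Hoeffding's maximal inequality, this has probability at most $2\exp(-R^2/(50n))=2e^{-\ell}$.

A flag alarm requires a nonzero sign to persist for the first $\ell-1$ steps of some block. Given the earlier signs, each step preserves a nonzero sign with probability $2/A$. So a flag alarm has probability at most $(A/2)(2/A)^{\ell-1}\le e^{-\ell}$.

The total is at most $3e^{-\ell}\le2^{-\ell}$. By independence of the seeds, $\mathbb Ee^{Y(\mathbf a)}\le e^{e-1}\le e^2$. Jensen's inequality now gives
$$\mathbb E\max_{\mathbf a}Y(\mathbf a)\le\log\sum_{\mathbf a}\mathbb Ee^{Y(\mathbf a)}\le n\log A+2.\qquad∎$$

## G Proof of Theorem 4.1

**Realizability.** On reachable states, the reward and the evolution of $\mathcal G$ depend only on the state of $\mathcal G$ and the action. Lemma F.1 therefore gives $Q^\star=f^\theta$ on these states, and $J(\pi^\star)\ge1/3$. On unreachable states the equality holds by construction, since a tuple whose labels are all $\mathsf{lose}$ has value zero.

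**Coverability.** At each time, $\mathcal G$ has $O(AR^2\ell)$ reachable states: there are $A+1$ choices for $c$, $O(R)$ for each of $v$ and $\eta$, $O(\ell)$ for $W$, and three for each of $\sigma$ and $b$.

The law of the seeds and of $j$ does not depend on the policy. Given these variables, the observation is determined by the previous action and the state of $\mathcal G$. Hence
$$\sum_{x,a}\sup_\pi d^\pi(h,x,a)\le A^2\cdot O(AR^2\ell)=O(\ell^{27})=O(H^4).$$

**Removing the key.** Draw $\theta$ and $k$ uniformly. Suppose the algorithm uses $N$ episodes, where $N+1\le2^\ell/(100H\log H)$. Append one episode that runs its output policy. The expected reward of this episode is $\mathbb EJ(\hat\pi)$.

By the choice of $D_0$, some index $j$ repeats during these episodes with probability at most $1/100$. Until a repeat, each value $\zeta+k(j)$ is uniform and independent of the latent process and the earlier observations. At a cost of $1/100$ in total variation, we may therefore replace the last two components of each observation by independent uniform noise. We absorb this noise into the learner's own randomness.

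**Comparison with decoys.** Let $\mathbb P_\theta$ be the resulting law of the transcript of labels, actions and rewards. Let $\mathbb P_0$ be its law when all $2^\ell$ coordinates are decoys and every reward is zero.

Under either law, the probability of a transcript is a product. One factor belongs to the learner and is the same under both laws. There is one further factor for each episode and coordinate, namely the probability of that coordinate's labels when the recorded actions are treated as a fixed sequence.

Let $E_\theta$ be the set of transcripts in the support of $\mathbb P_0$ in which coordinate $\theta$ never has an alarm. These transcripts contain no reward. On $E_\theta$, Lemma F.2 shows that all factors agree through time $n$ of each episode. At the following step, $\mathcal G$ moves to $\mathsf{lose}$ with probability at least $1-2^{-\ell}$, by Lemma F.1. Therefore
$$\mathbb P_\theta(E_\theta)\ge(1-2^{-\ell})^{N+1}\,\mathbb P_0(E_\theta)\ge\mathbb P_0(E_\theta)-(N+1)2^{-\ell}.$$

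The seeds are fresh in each episode, and Lemma F.3 bounds the number of alarms for every way of choosing the actions. Thus
$$2^{-\ell}\sum_\theta\big(1-\mathbb P_0(E_\theta)\big)\le(N+1)2^{-\ell}(n\log A+2).$$

**Concluding.** The total reward of an episode is at most one, and $n\log A+3\le H\log H$. Combining the bounds above,
$$\mathbb EJ(\hat\pi)\le\frac1{100}+(N+1)2^{-\ell}H\log H\le\frac1{50}.$$
Some fixed pair $(\theta,k)$ therefore has $\mathbb EJ(\hat\pi)\le1/50$. On that instance, a $\frac14$-optimal policy has value at least $1/12$. By Markov's inequality, the algorithm returns one with probability at most $12/50<1/4$. ∎
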